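# Joint Selection of Fixed and Random Effects in Gaussian Linear Mixed-Effects Models at the Cost of Separate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $p$ candidate fixed effects and $q$ candidate random effects, a joint search examines $2^{p+q}$ models. Separate searches examine only $2^p+2^q$, but each can mislead the other. We show that nearly the accuracy of the joint search is available at the additive cost. Two selectors, one for each kind of effect, exchange a fitted mean and a randomized working covariance at each subject. We assume a Gaussian model with bounded covariates and parameters and an error variance bounded away from zero. These bounds enter only through logarithms. There is no rank, eigenvalue or incoherence condition on the designs, and the random-effects covariance is unstructured and may be singular. For bounded cluster sizes, the procedure takes polynomial time per subset and attains the minimax Hellinger rate up to a polylogarithmic factor. A grid version, whose cost is still additive but exponential in the number of parameters per subset, allows arbitrary cluster sizes and loses at most one logarithm. For randomly sampled subjects, a separation condition gives exact recovery of both sets of effects.

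*Keywords:* Best subset selection; Hellinger distance; Linear mixed model; Minimax rate; Multiplicative weights; Variable selection.

## 1 Introduction

Consider $m$ independent subjects following the linear mixed-effects (LME) model

$$y_i=X_i\beta+Z_ib_i+\varepsilon_i,\qquad b_i\sim N(0,\Psi),\qquad \varepsilon_i\sim N(0,\sigma^2I_{n_i}),\tag{1.1}$$

where $X_i$ is $n_i\times p$, $Z_i$ is $n_i\times q$, and $b_i$ is independent of $\varepsilon_i$. A model is a pair of subsets, giving the nonzero entries of $\beta$ and the nonzero rows of $\Psi$.

Bondell, Krishna and Ghosh (2010) describe a dilemma in choosing this pair. Comparing all $2^{p+q}$ pairs is infeasible, and would mean billions of fits in their air-quality example. Two-stage methods (Wolfinger, 1993; Pu and Niu, 2006) need only $2^p+2^q$ fits, but pass the errors of the first stage to the second. Bondell et al. respond with a jointly penalized likelihood, and study a local maximizer for fixed $p$ and $q$. This leaves open whether the dilemma is real. Does joint accuracy require a search over pairs?

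Later joint penalties include those of Ibrahim et al. (2011) and Hui, Müller and Welsh (2017). For diagonal $\Psi$, Thompson, Wand and Wang (2025) prove a finite-sample Kullback–Leibler bound for a joint $\ell_0$-penalized estimator, which their local algorithms need not find. General model selection theory gives Hellinger bounds under very weak conditions (Barron, Birgé and Massart, 1999; Birgé, 2006), but searches over all pairs.

Other methods separate the two tasks. Fan and Li (2012) and Li, Cai and Li (2022) replace the unknown covariance by a proxy, under eigenvalue conditions. Delattre and Poursat (2020) alternate stepwise searches. Chen, Wang and Yu (2026) give a stage-wise moment method, whose guarantee for the random effects assumes irrepresentability and uses the true $\beta$. Alternating estimation of a mean and a variance has also been analyzed for heteroscedastic regression with Gaussian covariates (Baby et al., 2023).

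Without such conditions, the mean can be estimated well only with the right weights, and the weights only with the right residuals. Alternation alone does not resolve this.

**Example.** Let $n_i=p=q=1$, $\beta=0$ and $\Psi=\sigma^2=1$. Let $(X_i,Z_i)$ equal $(m^2,m^2)$ with probability $1/m$, and $(1,0)$ otherwise. With probability tending to $1/e$, exactly one subject is of the rare kind. Call its random effect $b$. Starting from $\Psi=0$, BIC keeps the fixed effect, and least squares gives $\hat\beta=b+o_p(1)$. By the normal equation, the rare subject has residual $O_p(1/m)$. Given $\hat\beta$, the likelihood is therefore maximized at $\hat\sigma^2=1+b^2+o_p(1)$ and $\hat\Psi=0$. The alternation stops with both sets of effects wrong and an error that does not vanish.

We prove that a search over pairs is nevertheless unnecessary for Gaussian models with bounded covariates and parameters. The main device is a working covariance built from independent draws of the random-effects selector. A drift argument shows that it is seldom wrong unless that selector is often wrong relative to it. This closes the circle between the two selectors with no condition on the geometry of the design. To our knowledge, no earlier procedure of additive cost has a near-minimax guarantee in this generality.

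Section 2 gives the setting, Section 3 the procedure, and Section 4 the theorems. Section 5 discusses their limits. Proofs are in the Appendix.

## 2 The Model and the Loss

Write $\theta=(\Psi,\sigma^2)$, $\phi=(\beta,\theta)$ and $V_i(\theta)=Z_i\Psi Z_i'+\sigma^2I$. A star marks the true value. The true sets of effects are $J^*$ and $K^*$, of sizes $s_f$ and $s_r$.

Let $\mathcal J\ni J^*$ and $\mathcal K\ni K^*$ be lists of candidate subsets, each subset having size at most $\bar s$, where $\bar s\ge1$. The lists may contain all subsets. For known $n$ and $\Lambda\ge2$, we assume:

(i) $n_i\le n$, and all entries of $X_i$ and $Z_i$ lie in $[-\Lambda,\Lambda]$.

(ii) $|\beta_j^*|\le\Lambda$ for all $j$, $\ 0\preceq\Psi^*\preceq\Lambda I$, and $\Lambda^{-1}\le\sigma^{*2}\le\Lambda$.

Let $\mathcal B_J$ and $\Theta_K$ be the convex sets of $\beta$ and $\theta$ that satisfy (ii) and are supported in $J$ and $K$. Put

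$$L=\log(e\,mn\bar s\Lambda),\qquad H=\log\binom p{s_f}+\log\binom q{s_r}+(s_f+s_r^2+1)L.\tag{2.1}$$

Thus $H$ is a BIC-type penalty for the true model, plus the cost of naming its variables.

The loss $h_i^2(\phi,\phi^*)\in[0,1]$ is the squared Hellinger distance, one minus the affinity, between the two normal laws of $y_i$. It needs no identifiability. Locally it is the Fisher information metric, so errors in $\beta$ are weighted by the true covariance, as in generalized least squares.

Designs are nonrandom unless stated otherwise. We speak of *random sampling* when the $(n_i,X_i,Z_i)$ are independent draws from one distribution satisfying (i), and (1.1) holds conditionally. In that case $h^2$ is the average of $h_i^2$ over this distribution.

We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

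## 3 Selection by Exchange

### 3.1 The Two Selectors

Each selector holds a probability vector over a list of *forecasters*. Before subject $i$ is seen, each fixed-effects forecaster proposes a $\beta$, and each random-effects forecaster proposes a $\theta$. Every forecaster belongs to one subset.

Initially, subset $J$ has weight proportional to $2^{-|J|}/\binom p{|J|}$, shared equally among its forecasters. The same rule applies to $K$, with $q$ in place of $p$. Subject $i$ is processed as follows.

1. Draw one forecaster from each selector, independently. Their proposals form $\hat\phi_i=(\hat\beta_i,\hat\theta_i)$.

2. Build a working covariance $M$ from further independent draws, as in Section 3.2.

3. Standardize by $M$. Put $y=M^{-1/2}y_i$, and represent proposals by
$$\mu(\beta)=M^{-1/2}X_i\beta,\qquad U(\theta)=M^{-1/2}V_i(\theta)M^{-1/2}.$$
Write $\hat\mu$ and $\hat U$ for the proposals drawn in step 1, and put $\hat e=y-\hat\mu$.

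4. Multiply the weight of a forecaster proposing $\mu$ by $1+\eta_fT_f(\mu,\hat\mu)$, and that of a forecaster proposing $U$ by $1+\eta_rT_r(U,\hat U)$. Renormalize both vectors.

The final estimate $\hat\phi$ is drawn uniformly from $\hat\phi_1,\dots,\hat\phi_m$. It lies in one of the candidate models. Each forecaster is compared with a single opponent, so the work is proportional to the sum of the lengths of the two lists.

The comparisons $T_f$ and $T_r$ are antisymmetric. We specify $T_f$ in Section 3.3. The comparison $T_r(U,\tilde U)$ is the truncation to $[-50,50]$ of

$$\xi=\frac{\langle U-\tilde U,\ \hat e\hat e'-(U+\tilde U)/2\rangle}{\kappa\,(\kappa+|U-\tilde U|)},\qquad \kappa=1+\|U\|+\|\tilde U\|.\tag{3.1}$$

The update in step 4 is that of Cesa-Bianchi, Mansour and Stoltz (2007). Bounded antisymmetric comparisons underlie the estimators of Baraud, Birgé and Sart (2017). The numerator of (3.1) compares weighted moment criteria of the kind used by Rao (1971).

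### 3.2 The Working Covariance

For positive definite $M$ and $V$, define

$$\mathcal T(M,V)=M^{1/2}\{\tfrac12I+U\wedge16\}M^{1/2},\qquad U=M^{-1/2}VM^{-1/2},\tag{3.2}$$

where $U\wedge16$ caps the eigenvalues of $U$ at 16. Draw $\theta^{(0)},\dots,\theta^{(m)}$ independently from the random-effects selector, and set

$$M^{(0)}=V_i(\theta^{(0)}),\qquad M^{(l+1)}=\mathcal T\{M^{(l)},V_i(\theta^{(l+1)})\}.$$

Take $M=M^{(l)}$, with $l$ uniform on $\{0,\dots,m-1\}$.

### 3.3 Computation and Tuning

In both versions below, $\eta_r$ is a sufficiently small absolute constant. Running times count operations on real numbers, including elementary functions, random draws and symmetric eigendecompositions.

#### 3.3.1 The grid version

Place a grid of mesh $e^{-CL}$, with $C$ sufficiently large, in each $\mathcal B_J$ and each $\Theta_K$. Each grid point is a forecaster that always proposes itself. Let $\eta_f$ be a sufficiently small absolute constant, and use

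$$T_f(\mu,\tilde\mu)=\min(1,|\mu-\tilde\mu|)\,\operatorname{sgn}\big(|y-\tilde\mu|^2-|y-\mu|^2\big).\tag{3.3}$$

#### 3.3.2 The polynomial version

Now each subset has one forecaster, and

$$T_f(\mu,\tilde\mu)=\log(1+|y-\tilde\mu|^2)-\log(1+|y-\mu|^2).\tag{3.4}$$

The forecaster keeps a density $f$ on $\mathcal B_J$ or $\Theta_K$, initially uniform. Before each subject it samples polynomially many points from $f$ and proposes their average. Let $\mu_J$ or $U_K$ be its standardized proposal. Let $D$ be the root mean square distance from this proposal to the standardized sampled points.

After seeing the subject, the forecaster replaces $f$ by the density proportional to

$$f\exp\{\tau\langle g,u\rangle-C_0\tau^2\omega(|u|)\},\qquad\omega(t)=\sqrt{1+t^2}-1,\tag{3.5}$$

where $C_0$ is the absolute constant of Lemma 4. For a fixed-effects subset,

$$S=(1+4D^2+|y-\mu_J|^2)^{1/2},\qquad u(\beta)=\frac{\mu(\beta)-\mu_J}S,\qquad g=\frac{y-\mu_J}S.\tag{3.6}$$

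For a random-effects subset, draw $v$ uniformly from the unit sphere of $\mathbb R^{n_i}$, and put

$$S=1+\|U_K\|+2D,\qquad u(\theta)=\frac{U(\theta)-U_K}S,\qquad g=\frac12\Big\{e^{-v'U_Kv/(2S)}-\cos\frac{v'\hat e}{\sqrt S}\Big\}vv'.\tag{3.7}$$

We take $\tau=cn^{-12}L^{-4}$ in the first case, $\tau=cn^{-2}$ in the second, and $\eta_f=cn^{-5}L^{-2}$, with each $c$ sufficiently small.

Since $u$ is affine, $f$ stays log-concave and can be sampled in polynomial time (Lovász and Vempala, 2007). Prediction from the centroid of an updated log-concave density was used for contextual search by Paes Leme, Podimata and Schneider (2022). Here the scales $S$ must also cope with an unknown noise level.

## 4 Theoretical Properties

**Theorem 1.** *Under (1.1), (i) and (ii), the grid version satisfies, for all designs and cluster sizes,*

$$\frac1m\sum_{i=1}^mE\,h_i^2(\hat\phi_i,\phi^*)\le\frac{CH}m.$$

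*Its running time is at most $(|\mathcal J|+|\mathcal K|)\,e^{CL\bar s^2}$.*

**Theorem 2.** *Under (1.1), (i) and (ii), the polynomial version satisfies, for all designs,*

$$\frac1m\sum_{i=1}^mE\,h_i^2(\hat\phi_i,\phi^*)\le\frac{Cn^{35}L^{10}H}m.$$

*Its running time is at most $(|\mathcal J|+|\mathcal K|)\operatorname{poly}(m,n,\bar s,L)$.*

Let $r_m$ denote the right-hand side for the version used. Since $\hat\phi_i$ depends on the data only through earlier subjects, random sampling gives

$$E\,h^2(\hat\phi,\phi^*)\le r_m.\tag{4.1}$$

*Remark 1.* With all subsets as candidates, Theorem 2 costs $2^p+2^q$ times a polynomial. Neither version needs to know $s_f$ or $s_r$. With subset sizes at most fixed numbers $a,b\ge1$, and $L=o(\log\min(p,q))$, Theorem 1 costs $(p^a+q^b)^{1+o(1)}$. The number of pairs is then of order $p^aq^b$.

*Remark 2.* Variance ratios and covariate scales affect the bounds only through $L$. In the example of Section 1, Theorem 1 gives risk $O(m^{-1}\log m)$.

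For exact selection, call the truth *$\rho$-separated* if $h^2(\phi,\phi^*)\ge\rho$ for every candidate parameter $\phi$ that omits an effect in $J^*$ or $K^*$.

Suppose that there are $2m$ subjects. For each $0\le a,b\le\bar s$, run the procedure on the first $m$, keeping only subsets with $|J|\le a$ and $|K|\le b$. Skip any pair that leaves a list empty. Call the result $\hat\phi_{ab}$. Accept $(a,b)$ if the average of $h_i^2(\hat\phi_{ab},\hat\phi_{\bar s\bar s})$ over the other $m$ designs is at most $\rho/8$. Report the supports $(\hat J,\hat K)$ of an accepted estimate with the smallest $a+b$. The cost remains additive.

**Theorem 3.** *Assume (1.1), (i), (ii) and random sampling. If the truth is $\rho$-separated, then*

$$P\{(\hat J,\hat K)\ne(J^*,K^*)\}\le Cr_m/\rho.$$

*Remark 3.* When $r_m/\rho\to0$, a likelihood refit on the selected model equals the oracle fit with probability tending to one. For a fixed identifiable model satisfying (i) and (ii), compactness gives a positive separation, so one may use $\rho=m^{-1/2}$.

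**Theorem 4.** *Let $1\le s_f\le p/4$, $1\le s_r\le q/4$ and $m\ge s_f\log p+s_r^2\log q+s_r^4$. Consider random sampling with $n=1$. The minimax risk in $h^2$, over design distributions and parameters satisfying (i) and (ii) with at most $s_f$ fixed and $s_r$ random effects, is at least*

$$\frac cm\Big\{\log\binom p{s_f}+\log\binom q{s_r}+s_r^2\Big\}.$$

*Remark 4.* Theorem 4 is a standard benchmark. In its range, no estimator, even one searching over all pairs, improves on the worst-case order of Theorem 1 by more than the factor $L$. Theorem 1 is optimal up to a constant when the first two terms of (2.1) dominate.

## 5 Discussion

The two selection problems depend on each other, as Bondell et al. (2010) emphasized. Under (i) and (ii), repeated exchange is enough to handle that dependence, and the two searches need not be multiplied.

These results concern computational possibility. We report no simulations, and the exponents in Theorem 2 are far too large to guide tuning. The bounds are informative only when the number of subjects is large compared with $H$, which excludes studies with a few large clusters. The procedure still visits every candidate subset of each kind. This is to be expected, since without random effects the problem is sparse regression on an arbitrary design.

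Three questions remain open here. The first is whether polynomial time per subset is compatible with the rate of Theorem 1. The second is how few exchanges suffice, since we use one per subject. The third is whether normality can be replaced by moment conditions.

## Appendix

### A.1 Notation and Three Lemmas

All candidate covariances lie between $v_-I$ and $v_+I$, where $v_\pm=e^{\pm CL}$. From (3.2),

$$M/2+(V^{-1}+M^{-1}/16)^{-1}\preceq\mathcal T(M,V)\preceq M/2+V.$$

By induction, every $M^{(l)}$ lies between $v_-I$ and $2v_+I$. All standardized means and covariances therefore have norm at most $e^{CL}$.

Fix a subject and drop its index. Given the past and the draws in steps 1 and 2, we have $y\sim N(\mu^*,U^*)$. Write $E_0$ for this conditional expectation, which also averages over $v$ in (3.7). Define

$$\lambda=1+\|U^*\|,\qquad\chi=1\{\lambda>4\},$$

$$d_f(\mu)=\min\Big(1,\frac{|\mu-\mu^*|}{\sqrt\lambda}\Big),\qquad d_r(U)=\min\Big(1,\frac{|U-U^*|}\lambda\Big).$$

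Thus $\chi=1$ when the working covariance is much too small in some direction. Summing over subjects, put

$$A=\sum E\,d_f(\hat\mu)^2,\qquad B=\sum E\,d_r(\hat U)^2,\qquad R=\sum E\chi.$$

Each is at most $m$.

**Lemma 1.** *For either selector, suppose that $|\eta T|\le1/2$. Let $T_i$ compare a given forecaster, of initial weight $w$, with the one drawn for subject $i$. Then*

$$\sum_iE(T_i-\eta T_i^2)\le\eta^{-1}\log(1/w).$$

*Proof.* With current weights $w_j$ and drawn forecaster $\hat\jmath$, the normalizing factor is $N_i=1+\eta\sum_jw_jT(j,\hat\jmath)$. Given the past, $\hat\jmath$ is independent of the function $T(\cdot,\cdot)$. Indeed, that function involves only $y_i$, $M$ and the other selector's draw. Antisymmetry gives $EN_i=1$, so $E\log N_i\le0$.

The final weight is at most one, whence $\log w+\sum_i\log(1+\eta T_i)\le\sum_i\log N_i$. Take expectations and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

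**Lemma 2.** *For any forecasters, $R\le C(B+L)$ and $\sum_iEh_i^2(\hat\phi_i,\phi^*)\le C(A+B+L)$.*

*Proof.* Let $\hat V=V_i(\hat\theta_i)$, $V^*=V_i(\theta^*)$ and $M^+=\mathcal T(M,\hat V)$. Given the past, $(M,M^+)$ is distributed as $(M^{(l)},M^{(l+1)})$ with $l$ uniform. Telescoping shows that

$$E\{\Phi(M)-\Phi(M^+)\}\le CL/m\quad\text{whenever }0\le\Phi\le CL.\tag{A.1}$$

Call the draw *accurate* if $d_r(\hat U)\le1/16$. The expected number of inaccurate draws is at most $256B$.

*The working covariance is seldom too small.* For an accurate draw, $\|\hat U\|\le2\lambda$, and so

$$U^*\preceq\hat U+\frac\lambda{16}I\preceq\max(1,\lambda/8)\{\tfrac12I+\hat U\wedge16\}.$$

Hence the value $\lambda^+$ belonging to $M^+$ is at most $\max(2,\lambda/2)$. For any draw, $M^+\succeq M/2$ gives $\lambda^+\le2\lambda$. With $\Phi=\log_2\max(\lambda,2)$, it follows that

$$\chi\le\Phi(M)-\Phi(M^+)+2\cdot1\{\text{inaccurate}\}.$$

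Summing and using (A.1) bounds $R$.

*It is seldom too large.* Let $\gamma=\|V^{*-1/2}MV^{*-1/2}\|$. If the draw is accurate and $\chi=0$, then $\hat V\preceq V^*+M/4$, so $\gamma^+\le1+3\gamma/4$. For any draw, $\gamma^+\le17\gamma$. With $\Phi=\log\max(\gamma,7)$, it follows that

$$\log(8/7)\,1\{\gamma>8\}\le\Phi(M)-\Phi(M^+)+C\big(\chi+1\{\text{inaccurate}\}\big).$$

Thus $\sum P(\gamma>8)\le C(B+L)$.

*The loss.* For normal laws,

$$h_i^2(\hat\phi_i,\phi^*)\le C\big\{|V^{*-1/2}X_i(\hat\beta_i-\beta^*)|^2+|V^{*-1/2}(\hat V-V^*)V^{*-1/2}|^2\big\}.\tag{A.2}$$

This follows from the Kullback–Leibler formula when the last norm is at most $1/2$, and from $h_i^2\le1$ otherwise. If $\lambda\le4$ and $\gamma\le8$, then (A.2) and $h_i^2\le1$ give $h_i^2\le C\{d_f(\hat\mu)^2+d_r(\hat U)^2\}$. In the remaining cases use $h_i^2\le1$. ∎

**Lemma 3.** *If $\eta_r$ is a sufficiently small absolute constant, then for every proposal $U$ the comparison $T=T_r(U,\hat U)$ satisfies*

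$$E_0(T-\eta_rT^2)\ge c\,d_r(\hat U)^2-C\{d_r(U)^2+d_f(\hat\mu)^2\}.$$

*Proof.* Since $|T|\le50$, we may assume that $d_r(U)<1/2$ and $d_f(\hat\mu)<1$. Put

$$\delta=\mu^*-\hat\mu,\qquad\Delta=U-\hat U,\qquad t=\frac{|\Delta|}{\kappa+|\Delta|},\qquad\epsilon=d_r(U)+d_f(\hat\mu)^2.$$

Then $|\delta|^2\le\lambda$ and $\lambda/2\le\kappa\le3\lambda+|\Delta|$. The upper bound on $\kappa$ gives

$$d_r(\hat U)\le d_r(U)+5t.\tag{A.3}$$

Since $\hat e\sim N(\delta,U^*)$, the numerator of (3.1) has mean $|\Delta|^2/2+\langle\Delta,U^*-U+\delta\delta'\rangle$. Its variance is $2\operatorname{tr}\{(\Delta U^*)^2\}+4\delta'\Delta U^*\Delta\delta\le6\lambda^2|\Delta|^2$. Therefore

$$\Big|E_0\xi-\frac{t|\Delta|}{2\kappa}\Big|\le2t\epsilon,\qquad\operatorname{Var}_0\xi\le24t^2.$$

Let $a=t^2/2-2t\epsilon$ and $\zeta=\xi-E_0\xi$. Then $a\le\min(E_0\xi,1/2)$, so

$$T\ge\min(a+\zeta,50)\ge a+\zeta-\zeta^2/196.$$

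Hence $E_0T\ge3t^2/8-2t\epsilon\ge t^2/4-8\epsilon^2$.

Also $E_0T^2\le Ct^2$. This follows from the moment bounds if $|\Delta|\le\kappa$, and from $t>1/2$ otherwise. For small $\eta_r$, (A.3) completes the proof. ∎

### A.2 Proof of Theorem 1

The grids in $\mathcal B_J$ and $\Theta_K$ have at most $e^{CL|J|}$ and $e^{CL(|K|^2+1)}$ points. This gives the running time.

By (A.2), some grid point $\phi^\circ\in\mathcal B_{J^*}\times\Theta_{K^*}$ has $h_i^2(\phi^\circ,\phi^*)\le m^{-3}$ for all $i$. The two laws of the whole sample are then within $\sqrt2/m$ in total variation, and the total loss is at most $m$. By the triangle inequality for $h_i$, it suffices to treat $\phi^*=\phi^\circ$. The two true forecasters have initial weights at least $e^{-CH}$.

Let $\delta=\mu^*-\hat\mu$ and $T=T_f(\mu^*,\hat\mu)$. The argument of the sign in (3.3) is normal, with mean $|\delta|^2$ and variance at most $4\lambda|\delta|^2$. The sign therefore has mean at least $c\,d_f(\hat\mu)$. Hence

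$$E_0T\ge c\,d_f(\hat\mu)^2,\qquad T^2\le\min(1,|\delta|^2)\le4d_f(\hat\mu)^2+\chi.$$

For small $\eta_f$, Lemma 1 gives $A\le C(H/\eta_f+\eta_fR)$. Lemmas 1 and 3, with $U=U^*$, give $B\le C(H+A)$. With Lemma 2,

$$A+B+R\le C(H/\eta_f+\eta_fR),$$

where $C$ does not depend on $\eta_f$. Take $\eta_f\le1/(2C)$ and apply the second part of Lemma 2. ∎

### A.3 Proof of Theorem 2

Two further lemmas are needed. Note that $\omega(t)$ is comparable to $\min(t,t^2)$, and that $\omega(t)/t^2$ is decreasing.

**Lemma 4.** *There are absolute constants $C_0$ and $c$ with the following property. Start from the uniform density $f_1$ on a convex body in $\mathbb R^k$, and apply (3.5) $m$ times with $\tau\le c$. Suppose that $|g_i|\le1$, that $u_i$ is affine with $|u_i|\le e^{CL}$ on the body, and that*

$$\Big|\int u_if_i\Big|\le\frac1m,\qquad\nu_i^2:=\int|u_i|^2f_i\le1.$$

*Then at every point $\vartheta$ of the body,*

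$$\sum_i\big\{\tau\langle g_i,u_i(\vartheta)\rangle-C_0\tau^2\omega(|u_i(\vartheta)|)+\tau^2\nu_i^2\big\}\le C(k+1)L.$$

*Proof.* Under $f_i$, the vector $u_i$ is log-concave. Borell's (1974) inequality gives $(\int|u_i|^jf_i)^{1/j}\le Cj\nu_i$ for $j\ge2$. By the Paley–Zygmund inequality, $\int\omega(|u_i|)f_i\ge c_1\nu_i^2$ for an absolute $c_1>0$.

Let $F_i$ be the exponent in (3.5). If $C_0\tau\le1$, then $|F_i|\le2\tau|u_i|$. For small $\tau$, the moment bounds give $\int F_i^2e^{|F_i|}f_i\le C_1\tau^2\nu_i^2$, with $C_1$ absolute. Take $C_0=(C_1+1)/c_1$. Then

$$\int e^{F_i}f_i\le1+\tau/m-\tau^2\nu_i^2.$$

Multiplying these normalizing constants gives

$$\int e^{\sum_iF_i}f_1\le\exp\Big(\tau-\tau^2\sum_i\nu_i^2\Big).$$

Now shrink the body towards $\vartheta$ by a factor $e^{-C'L}$, with $C'$ large. The smaller body has $f_1$-mass $e^{-C'kL}$, and on it $\sum_iF_i\ge\sum_iF_i(\vartheta)-1$. Comparing the two bounds on the integral proves the claim. ∎

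The lemma is deterministic, so $u_i$ and $g_i$ may depend on the data.

**Lemma 5.** *Let $w\sim N(\delta,U^*)$ in dimension at most $n$. Let $\alpha\ge1$ and $\Omega=\alpha+\lambda+|\delta|^2\le e^{CL}$. Then*

$$\frac{c|\delta|^2}{n\Omega}\le E\frac{\langle\delta,w\rangle}{\alpha+|w|^2}\le\frac{|\delta|^2}\alpha,\qquad E(\alpha+|w|^2)^{-1/2}\le\frac{CL}{\sqrt\Omega}.$$

*Proof.* Writing the reciprocal as a Laplace integral and completing the square, the first expectation equals

$$\int_0^\infty\delta'(I+2tU^*)^{-1}\delta\ \,Ee^{-t(\alpha+|w|^2)}\,dt.$$

The upper bound follows. For $t\le1/(n\Omega)$, the first factor is at least $|\delta|^2/3$, and the second is at least $1/e$ by Jensen's inequality. This gives the lower bound.

The last claim is clear if $\alpha\ge\Omega/3$. Otherwise $\|U^*\|+|\delta|^2\ge\Omega/3$, so the projection $\zeta$ of $w$ on some unit vector has $E\zeta^2\ge\Omega/6$. Every normal variable satisfies $P(|\zeta|\le t)\le Ct/(E\zeta^2)^{1/2}$. Summing over dyadic $t$ between 1 and $\sqrt\Omega$ gives $E(1+\zeta^2)^{-1/2}\le CL/\sqrt\Omega$. ∎

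**Step 0: sampling.** Each parameter body is explicit, with inner and outer radii within $e^{\pm CL}$. Each log-density is concave, $e^{CL}$-Lipschitz, and computable up to a constant in polynomial time. Such a density can be sampled to inverse-polynomial total variation error in polynomial time (Lovász and Vempala, 2007). This gives the running time.

By the fourth-moment bound above and Chebyshev's inequality, polynomially many points ensure the following with probability at least $1-m^{-2}$.

- The proposal is within $1/m$ of the mean of $f$, in the Mahalanobis norm of $f$.
- The empirical and exact second-moment matrices about the proposal agree within a factor 4, in the semidefinite order.

Only the forecasters for $J^*$ and $K^*$ need these properties. Couple the procedure with one in which those two always have them. The coupling fails with probability at most $2/m$, so the expected total loss changes by at most 2. We analyze the coupled procedure.

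For these two forecasters, $D/(2S)\le\nu\le2D/S\le1$, and Lemma 4 applies. Put

$$A_0=\sum E\,d_f(\mu_{J^*})^2,\qquad B_0=\sum E\,d_r(U_{K^*})^2.$$

**Step 1: the forecaster for $J^*$.** In Lemma 5 take $w=y-\mu_{J^*}$, $\delta=\mu^*-\mu_{J^*}$ and $\alpha=1+4D^2$. Put $t=|\delta|/\sqrt\Omega$ and $u^*=u(\beta^*)=\delta/S$. That lemma and Jensen's inequality give

$$E_0\langle g,u^*\rangle\ge\frac{ct^2}n,\qquad E_0\omega(|u^*|)\le\min\Big(CLt,\frac{|\delta|^2}\alpha\Big),\qquad E_0\nu^2\ge\frac{D^2}{4n\Omega}.$$

If $\chi=0$, then either $|\delta|^2\le\alpha$ and $|\delta|^2/\alpha\le6t^2$, or $t^2\ge1/6$. So in all cases $E_0\omega(|u^*|)\le CL(t^2+t\chi)$.

The summand in Lemma 4 therefore has conditional mean at least

$$\frac{c\tau t^2}n-C\tau^2L(t^2+t\chi)+\frac{\tau^2D^2}{4n\Omega}\ \ge\ \frac{c\tau^2}n\cdot\frac{|\delta|^2+D^2}\Omega-C\tau^3nL^2\chi.$$

Here we used $\tau\le c/(nL)$ and completed the square in $t$. Since $(|\delta|^2+D^2)/\Omega\ge d_f(\mu_{J^*})^2/8$, we obtain

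$$A_0\le C\big(n\tau_f^{-2}H+\tau_fn^2L^2R\big),\tag{A.4}$$

where $\tau_f$ is the value of $\tau$ for fixed effects.

**Step 2: the fixed-effects selector.** For a proposal $\mu$, put $\delta=\mu^*-\mu$, $d=d_f(\mu)$ and $G(\mu)=T_f(\mu^*,\mu)$. The function $(1+|w|^2)^{1/2}$ is 1-Lipschitz and at least one, so

$$|G|\le2\log(1+|\delta|)\le\min(2|\delta|,CL).$$

Moreover,

$$G=\int_0^1\frac{2\langle\delta,w_t\rangle}{1+|w_t|^2}\,dt,\qquad w_t=y-\mu^*+t\delta\sim N(t\delta,U^*).$$

Lemma 5 gives $cd^2/n\le E_0G\le|\delta|^2$ and, with the bound on $|G|$, $E_0|G|\le CLd$. When $\chi=0$ we have $\min(1,|\delta|)\le2d$. Treating the two values of $\chi$ separately,

$$cd^2/n\le E_0G\le CL(d^2+d\chi),\qquad E_0G^2\le CL^2(d^2+\chi).$$

Now $T_f(\mu_{J^*},\hat\mu)=G(\hat\mu)-G(\mu_{J^*})$. Lemma 1 and the Cauchy–Schwarz inequality give

$$cA/n\le C\big\{H/\eta_f+LA_0+L\sqrt{A_0R}+\eta_fL^2(A+A_0+R)\big\}.$$

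Since $\eta_f\le c/(nL^2)$,

$$A\le Cn\big\{H/\eta_f+LA_0+L\sqrt{A_0R}+\eta_fL^2R\big\}.\tag{A.5}$$

**Step 3: the forecaster for $K^*$.** Put $u^*=(U^*-U_{K^*})/S$ and $\delta=\mu^*-\hat\mu$. Let $t_0=v'U_{K^*}v/S\in[0,1]$ and $t=v'u^*v\ge-t_0$. By the normal characteristic function, the mean of $\langle g,u^*\rangle$ given $v$ is

$$\frac t2e^{-t_0/2}(1-e^{-t/2})+\frac t2\Big(1-\cos\frac{v'\delta}{\sqrt S}\Big)e^{-(t_0+t)/2}\ \ge\ c\,\omega(|t|)-\min(1,|\delta|^2/S).$$

We have $|t|\le|u^*|$ and

$$E_vt^2=\frac{2|u^*|^2+(\operatorname{tr}u^*)^2}{n_i(n_i+2)}.$$

As $\omega(t)/t^2$ decreases, $E_v\omega(|t|)\ge c\,\omega(|u^*|)/n^2$.

Next, $\lambda\le S(1+|u^*|)$, so the negative term is at most $\min\{1,d_f(\hat\mu)^2(1+|u^*|)\}$. If $|u^*|\ge Cn^2$, it is absorbed by half of the positive term. Otherwise it is at most $Cn^2d_f(\hat\mu)^2$. Thus

$$E_0\langle g,u^*\rangle\ge c\,\omega(|u^*|)/n^2-Cn^2d_f(\hat\mu)^2.$$

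Lemma 4, with $\tau$ a small multiple of $n^{-2}$, gives

$$\sum E\{\omega(|u^*|)+\nu^2\}\le Cn^4(H+A).$$

If $|u^*|\le1/4$ and $\nu\le1/16$, then $S\le\lambda+S|u^*|+4\nu S$ implies $S\le2\lambda$. In that case $d_r(U_{K^*})\le2|u^*|$. Otherwise $\omega(|u^*|)+\nu^2\ge c$. Hence

$$B_0\le Cn^4(H+A).\tag{A.6}$$

**Step 4: closing the inequalities.** Lemmas 1 and 3 give $B\le C(H+B_0+A)$. Let $Q=A+B+R$. By Lemma 2, (A.6) and (A.5),

$$Q\le Cn^4(H+A)\le Cn^5\big\{H/\eta_f+LA_0+L\sqrt{A_0Q}+\eta_fL^2Q\big\}.$$

The constants do not depend on $\eta_f$ or $\tau_f$. Taking $\eta_f=cn^{-5}L^{-2}$ gives $Q\le Cn^{10}L^2(H+A_0)$.

Substitute (A.4) and take $\tau_f=cn^{-12}L^{-4}$. The term in $R$ is absorbed, leaving $Q\le Cn^{35}L^{10}H$. Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

By (4.1) and Markov's inequality, with probability at least $1-128r_m/\rho$ both $\hat\phi_{s_fs_r}$ and $\hat\phi_{\bar s\bar s}$ are within $\sqrt\rho/8$ of $\phi^*$ in the metric $h$. On this event, $h^2(\hat\phi_{s_fs_r},\hat\phi_{\bar s\bar s})\le\rho/16$. Every $\hat\phi_{ab}$ that omits a true effect has $h^2(\hat\phi_{ab},\hat\phi_{\bar s\bar s})\ge\rho/2$.

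The validation averages have independent terms in $[0,1]$. By Chernoff's bound, with conditional probability at least $1-(\bar s+1)^2e^{-cm\rho}$, the pair $(s_f,s_r)$ is accepted and every estimate omitting a true effect is rejected. Every accepted pair then has $a\ge s_f$ and $b\ge s_r$. So $(s_f,s_r)$ is chosen, and its supports are exactly $J^*$ and $K^*$.

Finally, $r_m\ge cL/m$. The claim is trivial unless $m\rho\ge CL$, and in that case $(\bar s+1)^2e^{-cm\rho}\le C/(m\rho)\le Cr_m/\rho$. ∎

### A.5 Proof of Theorem 4

We use three standard facts (Massart, 2007, Chapters 2 and 4).

- Suppose that $N\ge2$ laws have pairwise $h^2\ge\epsilon$ and pairwise Kullback–Leibler divergence at most $c\log N/m$. Then the minimax risk from $m$ observations is at least $c\epsilon$.
- For $s\le p/4$, there are $e^{cs\log(p/s)}$ subsets of size $s$ with pairwise symmetric differences at least $s/2$.
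- There are $e^{ck}$ sign vectors of length $k$, any two differing in at least $k/4$ places.

It suffices to obtain each of the three terms separately. Take $\sigma^2=1$, and choose the constant in each $t$ below sufficiently small.

For the first term, let $X_i$ have independent random signs and $\Psi=0$. Let $\beta=t1_J$, with $J$ in the packing and $t^2=c\log(p/s_f)/m$. A difference of means is a sum of random signs with variance of order $t^2s_f\le c$. Its fourth moment is at most three times its squared variance. Both divergences are therefore of order $t^2s_f$.

For the second, let $Z_i$ have independent Bernoulli$(1/2)$ entries and $\beta=0$. Let $\Psi=t\operatorname{diag}(1_K)$, with $K$ in the packing and $t^2=c\log(q/s_r)/m$. All response variances lie in $[1,2]$. Both divergences are of the order of the mean squared difference of variances, which is of order $t^2s_r$.

For the third, we may assume $s_r\ge2$. Let $Z_i$ be the indicator of a uniformly chosen pair from $\{1,\dots,s_r\}$, and let $\beta=0$. On these coordinates take $\Psi=I+t\Gamma$, where $t=cs_r/\sqrt m$ and $\Gamma$ is symmetric, with zero diagonal and signs from the packing above the diagonal. Since $ts_r\le1$, we have $0\preceq\Psi\preceq2I$. The response variances are $3\pm2t$. Both divergences are of order $t^2$, and $\log N\ge cs_r^2$. ∎
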